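\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs,geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{{\noindent\it Proof.}\quad}{\hfill $\square$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\conv}{\operatorname{conv}}

\title{Variable elimination and unavoidable KKT points\\ under strong constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complexity analyses of directional decomposition methods assume that the singular values of the constraint Jacobian lie in a fixed interval $[\nu,L_c]$. We ask whether a constraint with this property on all of $\R^d$ becomes linear after a global change of variables. Let $n$ be the number of degrees of freedom and $\kappa=L_c/\nu$. We prove that the answer is yes if $\kappa^2\le 1.1$, and for a single constraint if $\kappa<\sqrt2$, in every dimension. Above an absolute constant the answer is no for every $n\ge3$: we construct smooth constraints on which \emph{every} level-bounded objective has KKT points of arbitrarily large value. Such examples also exist under the strong MFCQ of Shi and Wang. Finally, $\kappa$ controls the size of the obstruction. For one constraint and fixed $n\ge4$, the largest possible rank at infinity of the feasible set is $\Theta(\kappa^n)$, and some contractible manifolds are not feasible sets for any finite $\kappa$.
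\end{abstract}

\section{Introduction}

We consider the equality-constrained problem
\begin{equation}\label{p1}
\min_{x\in\R^d}\ f(x)\quad\text{s.t.}\quad c(x)=0,
\end{equation}
and its version with bounds,
\begin{equation}\label{p2}
\min_{x\in\R^d}\ f(x)\quad\text{s.t.}\quad c(x)=0,\ \ x\ge0,
\end{equation}
where $f:\R^d\to\R$ and $c:\R^d\to\R^m$ are continuously differentiable and $n:=d-m\ge1$. Shi and Wang \cite{SW} solve these problems by splitting each step into a tangent part, which lowers $f$, and a normal part $-\nabla c(x)A(x)c(x)$, which lowers the violation. Their analysis uses a level-bounded objective, a bounded Lipschitz Jacobian, and a strong constraint qualification. They note that the practical scope of this last hypothesis is unclear.

These hypotheses make $c$ look, at each point, like a linear map with condition number at most $\kappa=L_c/\nu$. For a linear map, the tangent and normal directions form a coordinate system, and the null space method turns \eqref{p1} into an unconstrained problem on $\R^n$. It is natural to ask whether the nonlinear case is any more general.

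\begin{quote}
\emph{Do the strong constraint qualifications, together with a bounded Jacobian, make the constraint linear in some global coordinate system?}
\end{quote}

We show that the answer depends on $\kappa$, and that for $n\ge 3$ it changes between two absolute constants.

\subsection{Related work}

\subsubsection*{Uniform regularity in constrained optimization}
A uniform lower bound on the singular values is standard for stochastic SQP methods \cite{BCRZ} and for Newton methods for underdetermined equations \cite{PT}. Zuo et al.\ \cite{ZLLX} compare uniform constraint qualifications with other regularity conditions. Constraint qualifications are also known to keep the topology of a compact feasible set unchanged under perturbation \cite{GJR}, and Jiang et al.\ \cite{JHHZ} use such invariance to examine the assumptions of bilevel optimization. These results do not say which topology is possible.

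\subsubsection*{Topology of level sets}
The lower bound alone makes $c$ a trivial fibration \cite{EE,Rabier}, so the feasible set is contractible. Contractible manifolds of dimension $n\ge3$ need not be Euclidean \cite{Whitehead,Mazur}. The closest work in optimization is by Boumal, Criscitiello and Rebjock \cite{BCR}. They show that a smooth, globally Polyak--\L ojasiewicz function on a contractible manifold is a constant plus the squared norm of a submersion. Its set of minimizers is either Euclidean or exotic, and the Whitehead manifold can occur. To our knowledge, the effect of an \emph{upper} bound on the Jacobian on this dichotomy has not been studied.

In metric geometry, our constraints are examples of Lipschitz quotient maps \cite{BJLPS}. Reifenberg's theorem \cite{Reif} shows that sets which are nearly flat at all scales are Euclidean, but its tolerance depends on the dimension. Semmes \cite{Semmes} realized Whitehead's construction self-similarly in $\R^4$. Our examples borrow that idea.

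\subsection{Challenges}
In the positive direction, the Jacobian can rotate arbitrarily far over long distances even when $\kappa$ is close to one. The feasible set is then not a graph over any subspace, and the implicit function theorem gives no global coordinates. In the negative direction, embedding one exotic manifold is not enough. All level sets must fill $\R^d$ at a nearly uniform spacing, and Theorem \ref{thm:rank} shows that for some contractible manifolds this is impossible.

\subsection{Contributions}
We first prove that well-conditioned constraints can be eliminated, with thresholds that depend neither on the dimension nor on the curvature of $c$.

We then construct constraints that cannot be eliminated, for all $n\ge3$ and $m\ge1$, with $\kappa$ at most an absolute constant $\kappa_1$. On their feasible sets every level-bounded objective has unbounded KKT values. So the constraint alone rules out any bound on suboptimality in terms of the KKT residual. We transfer this to \eqref{p2} under the strong MFCQ.

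Finally, we bound the topology of the feasible set at infinity in terms of $\kappa$, with the exact exponent for one constraint. Table \ref{tab} summarizes the results.

\begin{table}[htbp]
\centering
\caption{The feasible set $M=c^{-1}(0)$ in different settings.}\label{tab}
\small
\begin{tabular}{lll}
\toprule
\textbf{Setting} & \textbf{Conclusion} & \textbf{Ref.}\\
\midrule
$n\le2$, any $\kappa$ (classical) & $M\cong\R^n$ & Lem.~\ref{lm:flow}, \ref{A:rec}\\
$m=1$, $\kappa<\sqrt2$ & $M\cong\R^n$ & Thm.~\ref{thm:one}\\
any $m$, $\kappa^2\le1.1$ & $M\cong\R^n$ & Thm.~\ref{thm:many}\\
$n\ge3$, any $m$, $\kappa=\kappa_1$ & $M$ can force unbounded KKT values & Thm.~\ref{thm:kkt}\\
$n\ge3$, any $m$, strong MFCQ & $M\cap\R^d_{\ge0}$ can do the same & Thm.~\ref{thm:kkt}\\
$n\ge4$, $m=1$, $\kappa\to\infty$ & largest rank at infinity is $\Theta(\kappa^n)$ & Thm.~\ref{thm:rank}\\
\bottomrule
\end{tabular}
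\end{table}

\subsection{Outline}
Section \ref{sec:pre} states the assumptions and introduces the normal flow. Sections \ref{sec:rigid}, \ref{sec:flex} and \ref{sec:rank} prove the three groups of results, and Section \ref{sec:end} concludes. The classical topological facts that we use are stated in Appendix \ref{app:A}.

\section{Preliminaries and assumptions}\label{sec:pre}

Norms are Euclidean, $\nabla c(x)\in\R^{d\times m}$ has columns $\nabla c_i(x)$, and $M=c^{-1}(0)$. The closed ball and the sphere of radius $R$ about the origin are $D_R$ and $S_R$. ``Smooth'' means $C^\infty$. A continuous map is proper if preimages of compact sets are compact, and $f$ is level bounded if its sublevel sets are bounded. A feasible $x$ is a KKT point of \eqref{p2} if $\nabla f(x)+\nabla c(x)\lambda=\mu$ and $\mu^\top x=0$ for some $\lambda\in\R^m$ and $\mu\ge0$. For \eqref{p1} one takes $\mu=0$.

\begin{assumption}\label{as:lip}
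The Jacobian $\nabla c$ is Lipschitz on $\R^d$, and $\|\nabla c(x)\|\le L_c$ for all $x$.
\end{assumption}

\begin{assumption}\label{as:licq}
{\rm (Strong LICQ)} Every singular value of $\nabla c(x)$ is at least $\nu>0$, for all $x\in\R^d$.
\end{assumption}

\begin{assumption}\label{as:mfcq}
{\rm (Strong MFCQ)} For some $\nu>0$ and all $x\ge0$, every singular value of $\nabla c(x)$ is at least $\nu$, and some unit vector $z$ satisfies $\nabla c(x)^\top z=0$ and $z_j\ge\nu$ whenever $x_j=0$.
\end{assumption}

Assumption \ref{as:mfcq} is the one in \cite{SW}. The other two are imposed there on a convex set containing the iterates. We impose them on $\R^d$, so that the constants are valid for every starting point. When analyzing a given constraint, we scale it so that $\nu=1$ and $L_c=\kappa$.

\begin{definition}
The constraint $c$ is eliminable if there is a homeomorphism $\Phi:\R^n\times\R^m\to\R^d$ such that $c(\Phi(y,u))=u$ for all $(y,u)$.
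\end{definition}

For $u\in\R^m$, let $\Gamma(x,u)=y(1)$, where
\[
\dot y=\nabla c(y)\big(\nabla c(y)^\top\nabla c(y)\big)^{-1}u,\qquad y(0)=x,
\]
and put $\Pi(x)=\Gamma(x,-c(x))$. Thus $\Pi(x)$ is the point reached by following the normal direction of \cite{SW} with $A=(\nabla c^\top\nabla c)^{-1}$. The next lemma is the classical fibration theorem \cite{EE,Rabier}.

\begin{lemma}\label{lm:flow}
Let $\nabla c$ be locally Lipschitz and let Assumption \ref{as:licq} hold with $\nu=1$. Then
\begin{equation}\label{eq:flow}
c(\Gamma(x,u))=c(x)+u,\qquad \|\Gamma(x,u)-x\|\le\|u\|,\qquad \|\Pi(x)-x\|\le\|c(x)\|.
\end{equation}
The map $(\Pi,c):\R^d\to M\times\R^m$ is a homeomorphism, and a diffeomorphism if $c$ is smooth. Hence $M$ is a contractible $n$-manifold, and $c$ is eliminable if and only if $M$ is homeomorphic to $\R^n$.
\end{lemma}
\begin{proof}
The vector field is locally Lipschitz and has norm at most $\|u\|$, so its flow is global and continuous in $(x,u)$. Along it, $\frac{d}{dt}c(y)=u$. This gives \eqref{eq:flow}. Since $\Gamma(\Gamma(x,u),-u)=x$, the restriction of $\Gamma$ to $M\times\R^m$ inverts $(\Pi,c)$. The remaining claims follow.
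\end{proof}

In particular $M\ne\emptyset$. When analyzing a given constraint, we also translate so that $0\in M$.

\section{Elimination of well-conditioned constraints}\label{sec:rigid}

A manifold $M$ is \emph{simply connected at infinity} if for each compact $K\subset M$ there is a compact $K'\supset K$ such that every loop in $M\setminus K'$ contracts in $M\setminus K$. By Lemmas \ref{lm:flow} and \ref{A:rec}, $c$ is always eliminable when $n\le2$, and for $n\ge3$ it suffices to verify this property. Assumptions \ref{as:lip} and \ref{as:licq} hold throughout the section.

\subsection{Single-constraint case}

We show that on each sphere, an equator separates the points where $c$ is very positive from those where it is very negative. The equator may turn as the radius grows.

\begin{lemma}\label{lm:sep}
Let $m=1$ and $\kappa/\sqrt2<\theta<1$. There is a homeomorphism $\Omega$ of $\R^d$, acting as a rotation on each $S_R$, such that for $\|x\|\ge1$:
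\begin{itemize}
\item[(a)] if $|c(\Omega x)|\ge\theta\|x\|$, then $x_d\,c(\Omega x)>0$;
\item[(b)] $\|\Pi(\Omega x)\|+2|x_d|\ge(1-\theta)\|x\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $A_R^\pm=\{x\in S_R:\pm c(x)\ge\theta R\}$. On the curve $\Gamma(0,t)$ we have $c=t$ and $|t|/\kappa\le\|\Gamma(0,t)\|\le|t|$. So both sets are nonempty. For $a\in A_R^+$ and $b\in A_R^-$,
\[
\|a-b\|\ge\frac{2\theta R}{\kappa}>\sqrt2R,\qquad\text{and hence}\qquad a^\top b<0 .
\]
By bilinearity, $a^\top b<0$ also holds for $a\in\conv A_R^+$ and $b\in\conv A_R^-$. Such vectors cannot satisfy $sa=(1-s)b$ with $s\in[0,1]$. The compact set $\conv(A_R^+\cup-A_R^-)$ therefore misses the origin, and some vector $v$ has $v^\top a>0$ on $A_R^+$ and $v^\top b<0$ on $A_R^-$.

These inequalities are convex in $v$, and by compactness the same $v$ works for nearby radii. A partition of unity gives a continuous choice $v(R)\ne0$ for $R\ge1$. Choose rotations $Q(R)$, continuous in $R$ and constant for $R\le1$, with $Q(R)e_d=v(R)/\|v(R)\|$ for $R\ge1$. Then $\Omega x=Q(\|x\|)x$ satisfies (a).

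Each $x\in S_R$ is within distance $\sqrt2|x_d|$ of a point $x'\in S_R$ with $x'_d=0$. By (a), $|c(\Omega x')|<\theta R$. Hence $|c(\Omega x)|\le\theta R+2|x_d|$, and (b) follows from \eqref{eq:flow}.
\end{proof}

\begin{theorem}[{\bf Elimination of a single constraint}]\label{thm:one}
Suppose that Assumptions \ref{as:lip} and \ref{as:licq} hold with $m=1$ and $\kappa<\sqrt2$. Then $c$ is eliminable.
\end{theorem}
\begin{proof}
Let $n\ge3$, and define $F:\R^n\to M$ by $F(y)=\Pi(\Omega(y,0))$. It is proper by Lemma \ref{lm:sep}(b). To compute its degree, write $x=(y,t)$ and consider, for $s\in[0,1]$,
\[
G_s(x)=\big(\Pi(\Omega x),\,(1-s)c(\Omega x)+st\big),\qquad G'_s(x)=\big(\Pi(\Omega(y,st)),\,t\big).
\]
Suppose that $\|x\|\to\infty$ while $\Pi(\Omega x)$ stays bounded. Then $|c(\Omega x)|\ge\|x\|-O(1)$ by \eqref{eq:flow}, and $|t|\to\infty$ by (b). By (a), $t$ and $c(\Omega x)$ eventually have the same sign. So $G$ is a proper homotopy. The homotopy $G'$ is proper by (b). Now $G_0$ is a homeomorphism onto $M\times\R$, $G_1=G'_1$, and $G'_0=F\times\mathrm{id}$. Thus $\deg F=\pm1$.

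Given a compact $K\subset M$, take a closed ball $D\subset\R^n$ containing $F^{-1}(K)$. Let $U$ be the unbounded component of $M\setminus(K\cup F(D))$. Its complement is compact by Lemma \ref{A:rec}. Hence $F^{-1}(U)$ has exactly one unbounded component $V$. The other components do not map onto $U$, so they have degree zero. Therefore $F:V\to U$ has degree $\pm1$, and it is onto on fundamental groups by Lemma \ref{A:deg}.

Every loop in $V$ contracts in $\R^n\setminus D$, because $n\ge3$, and $F(\R^n\setminus D)$ misses $K$. So every loop in $U$ contracts in $M\setminus K$.
\end{proof}

\subsection{General case}

For several constraints we replace separation by an approximate Jensen equality, in the spirit of Michael's paraconvexity \cite{Michael}. Put $\eta=\sqrt{\kappa^2-1}$.

\begin{lemma}\label{lm:jensen}
For every convex combination $p=\sum_iw_ip_i$ of points of $\R^d$,
\[
\Big\|c(p)-\sum_iw_ic(p_i)\Big\|\le\eta\Big(\sum_iw_i\|p_i-p\|^2\Big)^{1/2}.
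\]
\end{lemma}
\begin{proof}
Let $r=c(p)-\sum_iw_ic(p_i)$ and $V=\sum_iw_i\|p_i-p\|^2$, and assume $r\ne0$. For $t\ge0$, the point $a=\Gamma(p,tr/\|r\|)$ has $\|a-p\|\le t$. Hence
\[
\|r\|+t=\Big\|\sum_iw_i\big(c(a)-c(p_i)\big)\Big\|\le\kappa\Big(\sum_iw_i\|a-p_i\|^2\Big)^{1/2}\le\kappa\sqrt{t^2+V}.
\]
The infimum of $\kappa\sqrt{t^2+V}-t$ over $t\ge0$ is $\eta\sqrt V$.
\end{proof}

Contracting a loop requires only triangles. This is why the next threshold is independent of both $n$ and $m$.

\begin{theorem}[{\bf Elimination of any number of constraints}]\label{thm:many}
Suppose that Assumptions \ref{as:lip} and \ref{as:licq} hold with $\kappa^2\le1.1$. Then $c$ is eliminable.
\end{theorem}
\begin{proof}
Let $n\ge3$, and note that $\eta\le\sqrt{0.1}<1/3$. Put $g(x)=\|x\|-\|c(x)\|$, so that $\|\Pi(x)\|\ge g(x)$. Let $\gamma$ be a loop in $M$ with $\|\gamma\|\ge R>0$ everywhere. We will contract it within $\{x\in\R^d:g(x)\ge R/500\}$. Applying $\Pi$ then contracts it in $M\cap\{\|x\|\ge R/500\}$, which proves the theorem.

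\emph{Step 1: moving the loop to a sphere.} For $x\in M$ and $\tau\in[\frac12,1]$, Lemma \ref{lm:jensen} applied to $0$ and $x$ gives
\begin{equation}\label{eq:radial}
\|c(\tau x)\|\le\eta\sqrt{\tau(1-\tau)}\,\|x\|\le\eta\|\tau x\|.
\end{equation}
Suppose that $R':=\max\|\gamma\|>2R$, and let $\rho=\max\{R'/2,3R/2\}$. Move the part of $\gamma$ outside $D_\rho$ radially to $S_\rho$, and apply $\Pi$ to this homotopy. By \eqref{eq:flow} and \eqref{eq:radial}, the moving points keep norm at least $2\rho/3\ge R$. The new loop lies in $M$ and has maximal norm at most $4\rho/3=\max\{2R'/3,2R\}$.

After finitely many repetitions we have $R\le\|\gamma\|\le2R$. One more radial homotopy, on which $g\ge2R/3$, brings $\gamma$ into
\[
K_R=\{x\in S_R:\|c(x)\|\le\eta R\}.
\]

\emph{Step 2: admissible triangles.} Let $p$ lie in a triangle whose vertices belong to $K_R$ and have pairwise inner products at least $-\varepsilon$. Then $\|p\|^2\ge R^2/3-\varepsilon$. By Lemma \ref{lm:jensen},
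\[
g(p)\ge\|p\|-\eta R-\eta\sqrt{R^2-\|p\|^2}.
\]
The right side increases with $\|p\|$, and $1/\sqrt3-\sqrt{0.1}\,(1+\sqrt{2/3})>1/500$. We can therefore fix $\varepsilon>0$ such that $g\ge R/500$ on all these triangles. Call them admissible.

\emph{Step 3: an octahedron.} The sphere in the orthogonal complement of at most two vectors has dimension at least $d-3\ge m$. Three applications of the Borsuk--Ulam theorem thus give orthogonal vectors $p_1,p_2,p_3\in S_R$ with $c(p_i)=c(-p_i)$. Lemma \ref{lm:jensen}, applied to the midpoint of $\pm p_i$, shows that $\pm p_i\in K_R$. So every face of the octahedron $O=\conv\{\pm p_1,\pm p_2,\pm p_3\}$ is admissible.

\emph{Step 4: contraction.} Choose a planar loop $(a_1(t),a_2(t))$ that misses the origin and satisfies $|a_i(t)-\gamma(t)^\top p_i|\le\varepsilon$. Let
\[
q(t)=\frac{a_1(t)p_1+a_2(t)p_2}{|a_1(t)|+|a_2(t)|}.
\]
The segment from $\gamma(t)$ to $q(t)$ lies in the triangle with vertices $\gamma(t),\pm p_1,\pm p_2$, where the signs are those of $a_1(t)$ and $a_2(t)$. This triangle is admissible. So we can deform $\gamma$ linearly to $q$, and then contract $q$ in the surface of $O$, which is a $2$-sphere.
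\end{proof}

\begin{remark}\label{rm:unique}
If $c$ is smooth and $n\ne4$, Lemma \ref{A:rec} lets us take $\Phi$ to be a diffeomorphism in both theorems. The level-bounded objective $f(x)=\|\Phi^{-1}(x)\|^2$ then has exactly one KKT point.
\end{remark}

\section{Constraints that cannot be eliminated}\label{sec:flex}

\subsection{Self-similar constraints}

Call a smooth manifold $N$ \emph{expandable} if there are a diffeomorphism $h:N\to N$ and a compact set $T\subset\inte h(T)$ with $\bigcup_{k\ge0}h^k(T)=N$. The Whitehead manifold $W$ is expandable by Lemma \ref{A:ex}. So is the interior of any compact manifold with boundary, by pushing along a collar.

For $x=(x_1,x_\perp)\in\R\times\R^{d-1}$ and $b>0$, write
\[
\langle x\rangle=\sqrt{1+\|x_\perp\|^2},\qquad \mathcal C_b=\{x:x_1>b\langle x\rangle\}.
\]

\begin{theorem}[{\bf Realization of exotic feasible sets}]\label{thm:real}
Let $N$ be the Whitehead manifold, or a contractible expandable manifold of dimension $n\ge4$, and let $d=n+1$. There is a smooth $c:\R^d\to\R$ satisfying Assumptions \ref{as:lip} and \ref{as:licq} whose zero set is diffeomorphic to $N$. For any given $b>0$, one can also require that $c(x)=x_d$ outside $\mathcal C_b$.
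\end{theorem}
\begin{proof}
The set $T\times[-1,1]$ lies in a smoothly embedded closed ball $B\subset N\times\R$. For $n\ge4$ this follows from Lemma \ref{A:rec}. For $W$, the set is a tubular neighborhood of a circle in a simply connected $4$-manifold, so it follows from Lemma \ref{A:iso}.

For a large even $j$, put $\lambda=2^j$ and $H(p,t)=(h^j(p),\lambda t)$. Then $H$ preserves orientation, $B\subset\inte H(B)$, and the balls $H^k(B)$ exhaust $N\times\R$.

Let $\psi$ embed a neighborhood of $D_1$ with $\psi(D_1)=B$, and let $\psi_1(x)=H(\psi(x/\lambda))$. For small $\varepsilon>0$, the map $\psi_1^{-1}\psi$ embeds $D_{1+\varepsilon}$ in $\inte D_\lambda$ and preserves orientation. By Lemma \ref{A:iso} it extends to a diffeomorphism $\chi$ of $D_\lambda$ that is the identity near $S_\lambda$. The diffeomorphism $\Psi=\psi_1\chi:D_\lambda\to H(B)$ equals $\psi$ near $D_1$ and $\psi_1$ near $S_\lambda$. Hence
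\[
\Psi(\lambda x)=H(\Psi(x))
\]
near $S_1$. Imposing this identity for all $\|x\|\ge1$ extends $\Psi$ to a diffeomorphism $\R^d\to N\times\R$, with $\Psi(D_{\lambda^k})=H^k(B)$.

Let $c$ be the last component of $\Psi$. It has no critical point, and its zero set is diffeomorphic to $N$. For $\|x\|\ge1$,
\begin{equation}\label{eq:self}
c(\lambda x)=\lambda c(x),\qquad\nabla c(\lambda x)=\nabla c(x),\qquad\nabla^2c(\lambda x)=\lambda^{-1}\nabla^2c(x).
\end{equation}
Both assumptions now follow from the compactness of $D_\lambda$. The last claim is proved in Appendix \ref{app:B}.
\end{proof}

\begin{remark}
By \eqref{eq:self}, $c\,\nabla^2c$ is bounded. So for $N=W$, the function $\frac12c^2$ on Euclidean $\R^4$ has a Lipschitz gradient, satisfies a global Polyak--\L ojasiewicz inequality, and is minimized on a Whitehead manifold. The exotic case of \cite{BCR} thus occurs under the standard hypotheses for linear convergence of gradient descent.
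\end{remark}

\subsection{Unavoidable KKT points}

\begin{definition}
A space $Y$ is wild if it has a compact subset $K_0$ with the following property. For every compact $K\supset K_0$, some loop in $Y\setminus K$ cannot be deformed into $K$ within $Y\setminus K_0$.
\end{definition}

Clearly $\R^n$ is not wild. The next lemma links wildness to optimization.

\begin{lemma}\label{lm:kkt}
Let $c$ be smooth and satisfy Assumption \ref{as:licq}. Let $Y$ be the feasible set of \eqref{p1}, or that of \eqref{p2} with Assumption \ref{as:mfcq} also in force. If $Y$ is wild, then every level-bounded $C^1$ objective has KKT points of arbitrarily large value.
\end{lemma}
\begin{proof}
Suppose not. Choose $t>\max_{K_0}f$ such that $Y_t=\{x\in Y:f(x)\ge t\}$ contains no KKT point. At $x\in Y_t$, Farkas' lemma gives a vector $v$ tangent to $M$ with $\nabla f(x)^\top v<0$ and $v_j\ge0$ for each active bound. Adding a small multiple of the MFCQ vector makes all these inequalities strict. They persist near $x$ and are convex in $v$. A partition of unity therefore gives a smooth tangent field near $Y_t$ that satisfies them on all of $Y_t$.

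While $f\ge t$, a trajectory of this field stays in a compact subset of $Y_t$, where $f$ decreases at a rate bounded away from zero. So it reaches the level $f=t$ after a finite time, which depends continuously on the starting point. Every loop outside the compact set $K=Y\cap\{f\le t\}$ is thus deformed into $K$ within $Y_t\subset Y\setminus K_0$. This contradicts wildness.
\end{proof}

The following property of $W$ is classical in substance. We include the short argument.

\begin{lemma}\label{lm:W}
The Whitehead manifold is wild.
\end{lemma}
\begin{proof}
Use the notation of Lemma \ref{A:ex}, and take $K_0=T_0$. Given $K$, choose $j\ge1$ with $K\subset T_j$. Let $\gamma$ be a loop in $\inte X_j$ with homology class $\mu_1+\mu_2$. This class comes from neither boundary torus. So $\gamma$ is not conjugate in $\pi_1(X_j)$ into either boundary subgroup.

All the tori are $\pi_1$-injective. Hence $\pi_1(W\setminus\inte T_0)$ is the amalgamated product of the groups of $T_j\setminus\inte T_0$, $X_j$ and $W\setminus\inte T_{j+1}$. In the Bass--Serre tree \cite{Serre}, $\gamma$ fixes a vertex of the middle type and no adjacent edge, so it fixes no other vertex. It is therefore not conjugate into $\pi_1(T_j\setminus\inte T_0)$.
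\end{proof}

To pass to other dimensions and to the orthant, we need two operations on constraints that are partly linear.

\begin{lemma}\label{lm:ops}
Let $c$ be smooth and satisfy Assumptions \ref{as:lip} and \ref{as:licq}, with $n\ge3$. Let $\ell:\R^d\to\R^m$ be linear with $\ell(e_1)=0$.
\begin{itemize}
\item[(a)] Suppose that $c=\ell$ on $\mathcal C_a$. For every $b>0$ there is a diffeomorphism $S$ of $\R^d$ such that $c\circ S$ satisfies both assumptions and equals $\ell$ outside $\mathcal C_b$.
\item[(b)] Suppose that $c=\ell$ outside $\mathcal C_b$ and that $M$ is wild. Let $r:Y\to M$ be a proper map with a continuous section over $M\cap\{x_1\ge b\|x_\perp\|\}$. Then $Y$ is wild.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), take $S(x)=((a+b)\langle x\rangle-x_1,\,x_\perp)$. This is an involution with bounded first and second derivatives. It preserves $\ell$ and maps the complement of $\mathcal C_b$ onto the closure of $\mathcal C_a$.

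For (b), let $K_0\subset M$ witness wildness, and let $K\supset r^{-1}(K_0)$ be compact. Choose $R$ with $K_0\cup r(K)\subset D_R$. Take a loop in $M\setminus D_R$ that cannot be deformed into $D_R$ within $M\setminus K_0$.

Outside the cone $\{x_1\ge b\|x_\perp\|\}$, the set $M$ coincides with $\ker\ell$. Since $n\ge3$, we can perturb the loop off the negative $x_1$-axis. We then move its points outside the cone along great circles toward the positive axis, until they reach the cone. This preserves their norms. The resulting loop lifts to a loop in $Y\setminus K$. A deformation of the lift into $K$ that avoids $r^{-1}(K_0)$ would project to a forbidden deformation in $M$.
\end{proof}

\begin{theorem}[{\bf Unavoidable KKT points}]\label{thm:kkt}
There is an absolute constant $\kappa_1$ such that the following holds for all $n\ge3$ and $m\ge1$.
\begin{itemize}
\item[(i)] Some smooth $c:\R^{n+m}\to\R^m$ satisfies Assumptions \ref{as:lip} and \ref{as:licq} with $\kappa\le\kappa_1$ and is not eliminable. For every level-bounded $C^1$ objective, \eqref{p1} has KKT points of arbitrarily large value.
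\item[(ii)] Some smooth $c:\R^{n+m}\to\R^m$ satisfies Assumptions \ref{as:lip}--\ref{as:mfcq}, and for every level-bounded $C^1$ objective, \eqref{p2} has KKT points of arbitrarily large value.
\end{itemize}
\end{theorem}
\begin{proof}
Let $c_W:\R^4\to\R$ be given by Theorem \ref{thm:real} for $N=W$ and $b=1$, and let $\kappa_1$ be its condition number. For $y\in\R^{n-2}$ and $u\in\R^{m-1}$, define
\[
c(y,x_2,x_3,x_4,u)=\big(c_W(\|y\|,x_2,x_3,x_4),\,u\big).
\]
For $\|y\|\le1$ this equals the linear map $\ell=(x_4,u)$. So $c$ is smooth with bounded second derivatives. Its singular values are $\|\nabla c_W\|$ and, if $m>1$, the number $1$, which is itself a value of $\|\nabla c_W\|$. Hence $\kappa\le\kappa_1$.

The map $(y,x_2,x_3,x_4,0)\mapsto(\|y\|,x_2,x_3,x_4)$ from $M$ to $c_W^{-1}(0)$ is proper. It has the section $y=x_1e_1$ over $\{x_1\ge0\}$. By Lemmas \ref{lm:W} and \ref{lm:ops}(b), $M$ is wild. Part (i) follows from Lemmas \ref{lm:flow} and \ref{lm:kkt}.

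For (ii), note that $c=\ell$ wherever $x_2\ge\|y\|$. Apply Lemma \ref{lm:ops}(a) with $x_2$ as the distinguished coordinate and $b=\sqrt d$. Then rotate that axis to $z=(1,\dots,1)/\sqrt d$. The new zero set is homeomorphic to $M$, so it is wild.

After the rotation, the cone of Lemma \ref{lm:ops}(b) lies in $\R^d_{\ge0}$, and the closure of $\mathcal C_b$ lies in the interior of $\R^d_{\ge0}$. So at every boundary point of the orthant, the new constraint is locally linear and $z$ is a tangent direction. This verifies Assumption \ref{as:mfcq}. Lemma \ref{lm:ops}(b), with $r$ the inclusion, shows that the feasible set of \eqref{p2} is wild. Lemma \ref{lm:kkt} completes the proof.
\end{proof}

\begin{remark}
These KKT points need not be local minimizers. They do have zero KKT residual and arbitrarily large suboptimality, for every level-bounded objective. This is in contrast with Remark \ref{rm:unique}.
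\end{remark}

\section{The size of the obstruction}\label{sec:rank}

Let $M$ be a smooth contractible manifold of dimension $n\ge3$. A compact connected smooth hypersurface $Z\subset M$ without boundary bounds a unique compact domain. We say that $Z$ \emph{encloses} $K$ if $K$ lies in the interior of that domain.

\begin{definition}
The rank at infinity $\rk M\in\{0,1,\dots,\infty\}$ is the least $k$ with the following property. Every compact $K\subset M$ is enclosed by some $Z$ for which the image of $\pi_1(Z)$ in $\pi_1(M\setminus K)$ lies in a subgroup generated by $k$ elements.
\end{definition}

This is a diffeomorphism invariant, and $\rk\R^n=0$. The upper bound below is a net argument of the kind used by Grove and Petersen \cite{GP}.

\begin{lemma}\label{lm:upper}
If $c$ is smooth and satisfies Assumptions \ref{as:lip} and \ref{as:licq}, then $\rk M\le d\,7^d(17\kappa)^{d-1}$.
\end{lemma}
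\begin{proof}
We may assume that $K$ is connected. Take a regular value $R$ of the norm on $M$ with $K\subset\inte D_{R/2}$. A generic path from $K$ to infinity crosses $M\cap S_R$ an odd number of times. So some component $Z$ of $M\cap S_R$ encloses $K$.

Let $\rho=R/(8\kappa)$, and let $P$ be a maximal $\rho$-separated subset of $Z$. The balls of radius $\rho/2$ about its points have disjoint interiors and lie in a shell of width $\rho$ about $S_R$. Hence $|P|\le2d(16\kappa+1)^{d-1}$. Form a graph on $P$ by joining points at distance at most $3\rho$. Its degrees are at most $7^d$, so it has at most $d\,7^d(17\kappa)^{d-1}$ edges.

Take a loop in $Z$ based in $P$, and cut it into arcs of diameter at most $\rho$. Moving each cut point to a nearest point of $P$ gives a polygonal loop in the graph. The linear homotopy between the two loops stays within $2\rho$ of $Z$, as does every edge of the graph. By \eqref{eq:flow}, $\Pi$ maps all these points to points of norm at least $R-2\rho-2\kappa\rho\ge R/2$. So the image of $\pi_1(Z)$ in $\pi_1(M\setminus K)$ lies in the image of the fundamental group of the graph. That group needs no more generators than there are edges.
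\end{proof}

For the lower bound we insert many copies of one exotic piece. Let $n\ge4$ and $d=n+1$. By Lemma \ref{A:ex}, fix a compact contractible $n$-manifold whose boundary $\Sigma$ is not simply connected. Theorem \ref{thm:real} realizes its interior as $M_0=c_0^{-1}(0)$, with $c_0(y)=y_d$ outside $\mathcal C_{10}$.

\begin{lemma}\label{lm:lower}
Let $c:\R^d\to\R$ be smooth and satisfy Assumption \ref{as:licq}. Let $L_1,\dots,L_k$ be affine isomorphisms of $\R^d$ such that the regions $L_i^{-1}(\mathcal C_{10})$ have disjoint closures. If $c=c_0\circ L_i$ on the $i$-th region for each $i$, then $\rk M\ge k$.
\end{lemma}
\begin{proof}
For large $R_0$, the collar gives a map $\varphi_0:M_0\cap\{\|y\|\ge R_0\}\to\Sigma$. It has degree $\pm1$ on the boundary of every sufficiently large compact domain. The part of its domain outside $\mathcal C_{10}$ is the product of a spherical cap and a half-line, so it is contractible. After a homotopy we may assume that $\varphi_0$ maps this part to a base point.

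Let $Y$ be the wedge of $k$ copies of $\Sigma$. For a large compact $K$, define $\varphi:M\setminus K\to Y$ to be $\varphi_0\circ L_i$, into the $i$-th copy, on the $i$-th region, and the base point elsewhere. Every $Z$ enclosing $K$ is homologous in $M\setminus K$ to $M\cap\{\|L_ix\|=R\}$ for generic large $R$. Computing the degree away from the base point shows that $\varphi|_Z$ has degree $\pm1$ onto each copy of $\Sigma$.

Let $\Lambda\subset\pi_1(Y)$ be any subgroup containing $\varphi_*\pi_1(Z)$. Then $\varphi|_Z$ lifts to the covering $\widetilde Y$ with group $\Lambda$. This space consists of connected coverings of the copies of $\Sigma$, glued at points. Its $(n-1)$-st homology is generated by the compact pieces.

Suppose that all pieces over the $i$-th copy were simply connected. Then the degree of $\varphi|_Z$ onto that copy would be zero or a multiple of $|\pi_1(\Sigma)|\ge2$, a contradiction. So $\Lambda$ is a free product with at least $k$ nontrivial factors. By Grushko's theorem \cite{LS} it needs at least $k$ generators.
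\end{proof}

\begin{theorem}[{\bf Rank at infinity and the condition number}]\label{thm:rank}
Let $n\ge4$ be fixed.
\begin{itemize}
\item[(i)] The maximum of $\rk M$ over smooth $c:\R^{n+1}\to\R$ satisfying Assumptions \ref{as:lip} and \ref{as:licq} with $L_c/\nu\le\kappa$ is $\Theta(\kappa^n)$ as $\kappa\to\infty$.
\item[(ii)] Some contractible $n$-manifold is the feasible set of a smooth constraint satisfying Assumption \ref{as:licq}, but is not diffeomorphic to the feasible set of any smooth constraint satisfying both assumptions, for any $m$ and $\kappa$.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bound in (i) is Lemma \ref{lm:upper}. For the lower bound we fold the zero set into $p$ sheets and insert $p^{n-1}$ pieces in each. Implied constants depend only on $n$.

Fix a smooth $\zeta$ supported in $(-\frac12,\frac12)$ with $\zeta(t)=t$ for $|t|\le\frac13$. Fix a smooth $\omega\ge1$ with $\omega(t)=1$ for $t\le0$ and $\omega(t)=t$ for $t\ge2$. For an integer $p\ge1$, let
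\[
\beta(x)=x_d+\omega(x_1)\sum_{j=1}^p\zeta\Big(\frac{p\,x_2}{\omega(x_1)}-j\Big).
\]
Then $1\le\|\nabla\beta\|=O(p)$, and $\nabla^2\beta$ is bounded. For $J=(j_2,\dots,j_d)\in\{1,\dots,p\}^n$, define $y=L_Jx$ by
\[
y_1=x_1,\quad y_2=10p\,x_d-j_dx_1,\quad y_i=p\,x_i-j_ix_1\ \ (3\le i<d),\quad y_d=x_d+p\,x_2-j_2x_1 .
\]
We have $\|L_J\|=O(p)$, and solving for $x$ shows that $\|L_J^{-1}\|=O(1)$.

If $y\in\mathcal C_{10}$, then $x_1>10$ and $|y_i|<x_1/10$ for $i\ge2$. It follows that $|x_d|\le0.11x_1$ and $|p\,x_2-j_2x_1|\le0.21x_1$. Hence $\beta(x)=y_d$ on $L_J^{-1}(\mathcal C_{10})$. The same inequalities determine $J$ from $x$, so these regions have disjoint closures.

Define $c=c_0\circ L_J$ on the $J$-th region and $c=\beta$ elsewhere. Since $c_0(y)-y_d$ is smooth and vanishes outside $\mathcal C_{10}$, the function $c$ is smooth. It satisfies both assumptions with $L_c/\nu=O(p)$, and Lemma \ref{lm:lower} gives $\rk M\ge p^n$. This proves (i).

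For (ii), let $L_jx=(x_1-j,\ 4^jx_2-2^jx_1,\ x_3,\dots,x_d)$ for $j\ge1$. On $L_j^{-1}(\mathcal C_{10})$ we have $x_1>j$ and $|x_2/x_1-2^{-j}|<4^{-j}/10$. So these regions form a locally finite family with disjoint closures. Put $c=c_0\circ L_j$ on them and $c=x_d$ elsewhere.

The linear parts of the maps $L_j^{-1}$ are uniformly bounded. Hence Assumption \ref{as:licq} holds, and $M$ is contractible by Lemma \ref{lm:flow}. Lemma \ref{lm:lower} gives $\rk M=\infty$, which Lemma \ref{lm:upper} excludes when both assumptions hold.
\end{proof}

\section{Conclusion}\label{sec:end}

The strong LICQ makes the feasible set contractible, and the ratio $L_c/\nu$ limits how far from Euclidean it can be. For every $n\ge3$ and $m\ge1$, the infimum of the condition numbers of non-eliminable constraints lies in $[\sqrt{1.1},\kappa_1]$. For $m=1$ it lies in $[\sqrt2,\kappa_1]$. Our $\kappa_1$ comes from a compactness argument and has not been computed, and we do not know the exact threshold. We also give no bound on the derivatives of the eliminating map, and for $n=4$ we obtain only a homeomorphism.

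\appendix
\renewcommand{\thelemma}{\thesection.\arabic{lemma}}
\setcounter{lemma}{0}

\section{Auxiliary lemmas}\label{app:A}

\begin{lemma}[Recognition of Euclidean space \cite{Stallings,Freedman,Edwards,MT}]\label{A:rec}
Let $N$ be a contractible $C^1$ manifold without boundary, of dimension $n\ge1$.
\begin{itemize}
\item[(a)] If $n\le2$, or if $N$ is simply connected at infinity, then $N$ is homeomorphic to $\R^n$. If in addition $N$ is smooth and $n\ne4$, it is diffeomorphic to $\R^n$.
\item[(b)] If $N$ is smooth and $n\ge4$, then $N\times\R$ is diffeomorphic to $\R^{n+1}$.
\item[(c)] If $n\ge2$, then $N$ has one end. That is, the complement of any compact set has exactly one component that is not relatively compact, and this component has compact complement.
\end{itemize}
\end{lemma}

\begin{lemma}[Degree \cite{Epstein}]\label{A:deg}
Consider a proper map between oriented manifolds of equal dimension, with connected target. Its degree is unchanged by proper homotopy, by taking the product with $\mathrm{id}_\R$, and by restriction to the preimage of a nonempty connected open set. The degree is additive over components of the domain, and it is zero if the map is not onto. If the domain is connected and the degree is $\pm1$, the map is onto on fundamental groups.
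\end{lemma}

\begin{lemma}[Isotopy \cite{Hirsch}]\label{A:iso}
Let $Q$ be a connected oriented smooth $d$-manifold without boundary. Any two orientation-preserving embeddings of a closed $d$-ball in $Q$ differ by a compactly supported ambient isotopy. If $d\ge4$, so do any two homotopic embeddings of a circle. So do tubular neighborhood embeddings $S^1\times D^{d-1}\to Q$ of such circles, provided that their orientations agree and their framings, compared along the isotopy of the circles, agree in $\pi_1(SO(d-1))=\Z/2$.
\end{lemma}

\begin{lemma}[Exotic contractible manifolds \cite{Whitehead,Rolfsen,Mazur,Kervaire}]\label{A:ex}
There are a solid torus $T\subset S^3$ and a diffeomorphism $h$ of $S^3$ with $T\subset\inte h(T)$ such that, with $T_k=h^k(T)$, the Whitehead manifold $W=\bigcup_{k\ge0}T_k$ is contractible. Each $X_k=T_{k+1}\setminus\inte T_k$ is a Whitehead link exterior. Its two boundary tori are $\pi_1$-injective, and their images in $H_1(X_k)=\Z\mu_1\oplus\Z\mu_2$ are $\Z\mu_1$ and $\Z\mu_2$.

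For each $n\ge4$ there is a compact contractible smooth $n$-manifold whose boundary is connected but not simply connected.
\end{lemma}

\section{Proof of the last claim of Theorem \ref{thm:real}}\label{app:B}

\begin{proof}
Let $c$ be the function satisfying \eqref{eq:self}. By Lemma \ref{lm:ops}(a), it suffices to make it equal to $x_d$ on some $\mathcal C_a$. We do this by straightening a ray in $M$.

Let $\hat c$ be the smooth function on $\R^d\setminus\{0\}$ that agrees with $c$ outside $D_1$ and satisfies $\hat c(\lambda x)=\lambda\hat c(x)$ everywhere. Identifying $x$ with $\lambda x$ gives a manifold $Q\cong S^{d-1}\times S^1$, in which the zero set of $\hat c$ becomes an orientable hypersurface $\hat M$. Since $M$ has one end, any sufficiently distant $p\in M$ can be joined to $\lambda p$ in $M\setminus D_1$. This path projects to a loop in $\hat M$ that is homotopic in $Q$ to the image of the positive $x_1$-axis. As $n\ge3$, we may take the loop to be embedded. Its normal bundle in $\hat M$ is trivial, by orientability.

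Let $U=\{x\ne0:\|x_\perp\|\le\varepsilon x_1\}$. A tubular neighborhood of the loop lifts to an embedding $E_0$ of $U\cap\{x_d=0\}$ in $\hat c^{-1}(0)$ that commutes with multiplication by $\lambda$. Let $\hat\Gamma$ be the normal flow of $\hat c$, and put
\[
E(x)=\hat\Gamma\big(E_0(x_1,\dots,x_n,0),\,x_d\big).
\]
After reducing $\varepsilon$, the map $E$ is defined on $U$, commutes with $\lambda$, and induces a tubular neighborhood embedding in $Q$. It satisfies $\hat c(E(x))=x_d$.

We can reverse the orientation of $E$ by precomposing $E_0$ with the reflection in $x_2$. We can change its framing class by precomposing with the rotation of the $(x_2,x_3)$-plane through the angle $2\pi\log_\lambda x_1$. By Lemma \ref{A:iso}, we may thus assume that an ambient isotopy of $Q$ carries the embedding induced by the inclusion of $U$ to the one induced by $E$.

Lift this isotopy to $\R^d\setminus\{0\}$. Its final map commutes with $\lambda$, and on $U$ it equals $\lambda^iE$ for some integer $i$. Cutting off the generating vector field near the origin gives a diffeomorphism $\Theta$ of $\R^d$ that agrees with this final map outside a ball.

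The function $\lambda^{-i}c\circ\Theta$ has no critical point and satisfies \eqref{eq:self} outside a ball, so it satisfies Assumptions \ref{as:lip} and \ref{as:licq}. Its zero set is diffeomorphic to $N$. It equals $x_d$ at all distant points of $U$, and hence on $\mathcal C_a$ for large $a$.
\end{proof}

\end{document}
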